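# A Constant-Factor Bicriteria Algorithm for Partitioning a Graph into Single-Center Subtrees of Bounded Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following districting problem. A connected graph with edge lengths and vertex populations must be split into $p$ connected districts, each with a freely chosen center and population at most $B$. The cost is the $\ell_q$ norm of the distances that the inhabitants travel to their centers inside their own districts, so $q=1$ gives the total distance and $q=2$ the moment of inertia. Even feasibility is NP-complete. For each fixed positive integer $q$ we give a randomized polynomial algorithm for arbitrary graphs. On a feasible instance it returns, with high probability, exactly $p$ connected districts of population $O(B)$, whose cost is within a constant factor of the optimum for the bound $B$. The constants depend only on $q$. Lower bounds on the populations are not treated. We also show that the same guarantee is NP-hard to obtain when distances are measured in the whole graph.

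**Keywords:** graph partitioning; districting; capacitated clustering; confluent flows; approximation algorithms

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n$ vertices. Each edge has a positive integer length, and each vertex $i$ has a nonnegative integer population $w_i$. A *centered forest* $F$ is a spanning forest of $G$ with one distinguished vertex in each tree. The trees are called *districts* and the distinguished vertices *centers*. Let $d_F(i)$ be the length of the path of $F$ from $i$ to its center. The *load* of $F$ is the largest population of a district. For a fixed positive integer $q$, the *cost* of $F$ is

$$\Big(\sum_{i\in V} w_i\,d_F(i)^q\Big)^{1/q}. \tag{1}$$

We consider the following problem.

**Capacitated Centered Forest Problem (CCF):** Given $G$, a positive integer $p\le n$ and a bound $B$, find a cheapest centered forest with $p$ districts and load at most $B$.

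Its optimum is denoted by OPT. It makes no difference to ask for at most $p$ districts. Indeed, deleting an edge of $F$ and making its lower end a center increases neither the load nor the cost.

For $q=2$ this is the political districting model of Hess et al. [13], with contiguity, an upper bound on the populations, and inertia measured inside the districts. The same model describes service zones in a physical network.

Political districting was the motivation of Apollonio, Lari, Ricca, Simeone and Puerto [2], who studied connected partitions with prescribed centers. They solved the case of trees with arbitrary unit-center costs, and the case of arbitrary graphs with metric costs. They also proved that capacities make the problem NP-hard even on trees, and they proposed to move population balance into a Lagrangean objective. This leaves open what can be guaranteed on a general graph when contiguity, population bounds and compactness are imposed together.

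Guarantees are known when one of the three requirements is dropped.

- Without contiguity, CCF with $q=1$ is a capacitated $p$-median problem. Constant-factor algorithms that exceed the capacity by a constant factor are given in Refs. [5, 10].
- Without compactness, it is the min-max connected partition problem, which has a 3-approximation [6].
- Without population bounds, contiguity costs nothing, since each vertex can join its nearest center [2].

For the three together there are integer programming methods [15, 18, 19], methods based on generalized Voronoi diagrams [4], and exact algorithms for a related model on graphs of small branchwidth [9]. To our knowledge, no constant-factor guarantee is known. Connected $p$-median has been approximated without capacities when districts may overlap [7, 12]. In that work the metric is unrelated to the graph, and the disjoint version is inapproximable [12].

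The closest rounding result is the confluent flow theorem of Chen et al. [8]. It turns a fractional flow to $p$ prescribed centers into connected districts, at the price of a factor $1+\ln p$ in the load. A logarithmic loss cannot be avoided while the centers stay in place (see Remark 2).

In this paper we show that both the load and the cost can be kept within constant factors, with exactly $p$ districts, on every graph (Theorem 2). Some excess load is necessary, because feasibility is NP-complete already for unit populations and $B=3$ [11]. The proof has two main parts.

1. A flow to $p$ centers can be rounded to $p$ connected districts with only a constant loss, provided that some centers are moved (Theorem 1).
2. Suitable centers are found by a random process that adds and deletes one center at a time, guided by the dual prices of a minimum cost flow.

Our constants are large, and we have not tried to reduce them. The algorithm gives no lower bound on the population of a district. Whether such a bound can be added remains open.

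The paper is organized as follows. Section 2 introduces the flow models. Section 3 rounds flows to centered forests. Section 4 describes and analyzes the algorithm. Section 5 deals with prescribed centers and with distances measured in the whole graph.

## 2. FLOW MODELS

In this section and the next, lengths and populations may be any nonnegative rationals. Throughout, $O(\cdot)$ hides constants that depend only on $q$. For a function $g\ge0$ on the vertices we write $\|g\|=(\sum_i w_i g(i)^q)^{1/q}$.

A *walk system* is a finite collection of walks $P$ with weights $x_P\ge 0$. Its *congestion* is the largest total weight of the walks that visit one vertex. Its *norm* is $(\sum_P x_P\,\ell(P)^q)^{1/q}$, where $\ell(P)$ is the length of $P$. When a system is formed by concatenating walks of several systems, its congestion is at most the sum of their congestions. By Minkowski's inequality, the same holds for the norm.

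A *routing* to $S\subseteq V$ is a walk system whose walks end in $S$, and in which the walks starting at $i$ have total weight $w_i$.

By a *flow* to $S$ we mean an acyclic arc flow in which no arc leaves $S$ and every other vertex emits its population. The *throughput* of a vertex is its population plus its inflow. The congestion of a flow is its largest throughput. For a flow $f$, let $D_f(v)$ be the greatest length of a directed path from $v$ in the support of $f$.

### 2.1. A Minimum Cost Flow Formulation

Fix a set $S$, numbers $\beta>0$ and $K>1$, and prices $\theta_i\in(0,\infty]$. Consider the following linear program, where $P$ ranges over the paths that end in $S$:

$$
\begin{array}{lll}
\min & \displaystyle\sum_P \ell(P)\,x_P+\sum_{i}\theta_i\,(w_i-g_i)\\[2mm]
& \displaystyle g_i=\sum_{P\text{ starts at }i}x_P\le w_i & \forall i\in V\\[2mm]
& \displaystyle\sum_{P\ni v}x_P\le K\beta & \forall v\in V\\[2mm]
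& x\ge 0 .
\end{array}\tag{2}
$$

Thus population may be abandoned at the price $\theta_i$, and $\theta_i=\infty$ forces $g_i=w_i$. This is a minimum cost flow problem. Whenever it is feasible, we choose an optimal solution whose support is acyclic and whose paths stop at their first vertex in $S$.

The dual gives *tolls* $\pi_v\ge0$, which are positive only at saturated vertices. Let $\varphi(v)$ be the least value of length plus tolls over all paths from $v$ to $S$, the tolls at both ends included. Put

$$\varphi^\circ(v)=\varphi(v)-\pi_v,\qquad \psi_i=\min\{\theta_i,\varphi(i)\}.$$

If $S$ is empty, $\varphi$ and $\varphi^\circ$ are infinite. The definitions and complementary slackness give the following properties.

- We have $\varphi^\circ=0$ on $S$.
- For every edge $uv$ we have $\varphi^\circ(u)\le \ell(uv)+\varphi(v)$, with equality on the arcs of the support. Hence every path from $v$ in the support has length at most $\varphi(v)$.
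- If $g_i>0$ then $\psi_i=\varphi(i)$. If $g_i<w_i$ then $\psi_i=\theta_i$.

The objective of (2) is linear. The next lemma shows that the spare capacity nevertheless controls the higher moments of the distances.

**Lemma 1 (Toll Property).** *For a walk $P$ from $i$ to $v$, let $a(P)=\max\{0,\ \psi_i-\ell(P)-\varphi^\circ(v)\}$. Every walk system $y$ of congestion at most $\beta$ satisfies*

$$\sum_P y_P\,a(P)^q\le \frac1K\sum_i g_i\,\psi_i^q. \tag{3}$$

**Proof.** We may assume $S\neq\emptyset$. For $t>0$ let $N_t=\{v:\varphi^\circ(v)<t\le\varphi(v)\}$. Every vertex of $N_t$ is saturated. Along a path $v_1v_2\ldots$ of the optimal solution, the sequence $\varphi(v_1),\varphi^\circ(v_1),\varphi(v_2),\ldots$ is nonincreasing. Such a path therefore meets $N_t$ at most once, and only if $\psi_{v_1}\ge t$. It follows that

$$K\beta\,|N_t|\le\sum_{i:\,\psi_i\ge t}g_i. \tag{4}$$

Now let $P$ be any walk from $i$ to $v$, and let $\varphi^\circ(v)<t\le\psi_i$. The corresponding sequence along $P$ falls below $t$ either at a vertex of $N_t$ or along an edge. The values of $t$ passed along edges have measure at most $\ell(P)$. So $P$ meets $N_t$ for a set of values $t>0$ of measure at least $a(P)$. The integral of $qt^{q-1}$ over such a set is at least $a(P)^q$. Hence

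$$\sum_P y_P\,a(P)^q\le\int_0^\infty qt^{q-1}\beta\,|N_t|\,dt,$$

and (3) follows from (4). ∎

**Corollary 1.** *Suppose that there is a routing to $S$ of congestion at most $\beta$ and norm at most $\Gamma$. For any $K>1$, one can find in polynomial time a flow $f$ to $S$ of congestion at most $K\beta$ with*

$$\|D_f\|\le\frac{\Gamma}{1-K^{-1/q}}.$$

*In particular, $K=2^q$ gives $\|D_f\|\le 2\Gamma$.*

**Proof.** Solve (2) with infinite prices. A walk $P$ of the routing that starts at $i$ satisfies $\varphi(i)\le a(P)+\ell(P)$. By (3) and Minkowski's inequality, $\|\varphi\|\le K^{-1/q}\|\varphi\|+\Gamma$. Finally, $D_f\le\varphi$. ∎

### 2.2. Closing Centers

Suppose that each center $j\in S$ holds a mass $m_j\in[0,\beta]$. We wish to close some centers and send their masses to the others.

An *exchange* with parameters $(\beta,\Gamma,Z)$ is a fractional way of doing so. It consists of numbers $z_j\in[0,1]$ with $\sum_j z_j\ge Z$, and a walk system of congestion at most $\beta$ and norm at most $\Gamma$. Each walk joins two different centers, and the walks starting at $j$ have total weight $m_jz_j$. When $m_j=0$, the value $z_j\in[0,1]$ is arbitrary.

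The following procedure needs the positive parameters $(\beta,\Gamma,Z)$, but not the exchange itself.

**Procedure CLOSE.** Put each center in a set $A$ independently with probability $1/2$. Let $\lambda=2^{q+1}\Gamma^q/Z$. For each $j$ with $m_j>0$, let $\theta_j$ be a power of two such that

$$\lambda\le m_j\theta_j^q\le 2^q\lambda. \tag{5}$$

Solve (2) with populations $m_j$ on $A$ and zero elsewhere, destination set $S\setminus A$, and $K=4^{q+2}$. For $j\in A$ let $r_j=g_j/m_j$, with $r_j=1$ if $m_j=0$. Return

$$r=\sum_{j\in A}r_j\qquad\text{and}\qquad \Lambda=\{j\in A:r_j=1\}.$$

**Lemma 2.**

*(a) For every nonnegative integer $T\le\min\{r,Z\}$, one can find in polynomial time a set $X\subseteq A$ of $T$ centers and a routing of their masses to $S\setminus X$, of congestion $O(\beta)$ and norm at most $8\Gamma$.*

*(b) For every exchange with parameters $(\beta,\Gamma,Z)$ there is a random variable $Y\in[0,Z]$ such that $\mathbb E\,Y\ge Z/8$ and*

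$$Y\le\sum_{j\in\Lambda}z_j+\frac r{16}. \tag{6}$$

**Proof.** (a). Centers of mass zero can be closed at no cost. We round the others by size classes, as is done for unsplittable flows [16]. Class $c=0,1,\ldots$ consists of the centers $j\in A$ with $r_j>0$ and $2^{-c-1}\beta<m_j\le2^{-c}\beta$. Let $f_c(v)$ be the amount that class $c$ sends through $v$.

Divide the flow of each member $j$ of the class by $m_j$. Then $j$ sends $r_j\le1$, and at most $2^{c+1}f_c(v)/\beta$ passes through $v$. Round this capacity up. By integrality of maximum flows, the number of members that can each be given one path in the support is at least the sum of the values $r_j$ in the class.

When these paths carry the full masses, class $c$ sends at most $2f_c(v)+2^{-c}\beta$ through $v$. Over all classes the congestion is at most $(2K+2)\beta$. At least $r$ centers can thus be closed, and we keep $T$ of them. The path of $j$ has length at most $\varphi(j)\le\theta_j$. By (5), the $q$th power of the norm is at most $2^q\lambda T\le2^{2q+1}\Gamma^q$.

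(b). Scale the exchange down so that $\sum_jz_j=Z$. Give a walk of weight $y_P$ starting at $j$ the *value* $y_P/m_j$. Call the walk *long* if $\ell(P)>\theta_j/2$. By (5), a long walk has value at most $y_P(2\ell(P))^q/\lambda$. So the long walks have total value at most $Z/2$.

For $j\in A$, let $z'_j$ be the value of the walks from $j$ to $S\setminus A$ that are not long. If $m_j=0$, let $z_j'=z_j$. Put $Y=\sum_{j\in A}z'_j$. Each walk leads from $A$ to $S\setminus A$ with probability $1/4$, so $\mathbb E\,Y\ge Z/8$.

If $j\in A\setminus\Lambda$, then $\psi_j=\theta_j$, and the walks counted in $z'_j$ have $a(P)\ge\theta_j/2$. From (3) and (5) we obtain

$$2^{-q}\lambda\sum_{j\in A\setminus\Lambda}z'_j\le\frac{2^q\lambda r}{K}.$$

The sum is therefore at most $r/16$, which gives (6). ∎

**Remark 1.** Inequality (6) says more than that many centers can be closed. When $r$ is small compared with $Z$, it says that $\Lambda$ captures, in expectation, a constant share of every exchange. In Section 4 we apply this to an exchange that the algorithm does not know.

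## 3. FROM FLOWS TO CENTERED FORESTS

We first round a flow with the help of additional centers. Operations (i) and (iii) below are the node aggregation and the sawtooth cycle of Ref. [8].

**Lemma 3.** *Let $f$ be a flow to a nonempty set $S$, of congestion at most $\beta$. Let $M$ be the population outside $S$, and let $H\ge1$. One can find in polynomial time a centered forest with at most $|S|+\lfloor M/(H\beta)\rfloor$ districts, load at most $(H+2)\beta$, and cost at most $\|D_f\|$.*

**Proof.** We grow disjoint rooted trees, called *blocks*. Initially these are the single vertices of $S$. The other vertices are *free*.

We maintain a flow from the free vertices to the blocks, each block being regarded as one node. Parallel arcs are merged, and every arc remembers an arc of the support of $f$ from which it comes. Free vertices of zero throughput are discarded. Two invariants hold: each free vertex has throughput at most $\beta$, and the population of each block plus its inflow is at most $\beta$.

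While a free vertex remains, we apply the first possible operation below.

(i) If all the outflow of a free vertex $v$ enters one block, attach $v$ to that block by the remembered arc. The population plus the inflow of the block does not change.

(ii) If a block has exactly one in-neighbor $v$, make $v$ the root of a new block, called its *successor*. Remove all the flow that leaves $v$, along its paths to the blocks. The old block never receives flow again, so it has only one successor.

(iii) Otherwise, every block with positive inflow has at least two in-neighbors, and each of these has another outgoing arc. Walk as follows, never retracing the arc just used. From a block, go backwards along an incoming arc. From a free vertex, go forwards along an outgoing arc. The first repeated node closes a cycle of length at least three.

Subtract the same amount from the forward arcs of this cycle and add it to the backward arcs, until a forward arc vanishes. The inflow of each block is unchanged. A free vertex entered backwards keeps its throughput. A free vertex entered forwards loses equal amounts of inflow and outflow.

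All three operations preserve the invariants and create no arc. Each removes a free vertex or an arc, so the process takes polynomial time.

At the end the blocks form $|S|$ chains of successors. Each block has population at most $\beta$, and the root of a successor has an arc of the support of $f$ into its predecessor. Scan each chain from its first block and merge consecutive blocks into a district. Start a new district as soon as the current one has population at least $H\beta$ outside $S$. This gives the stated number of districts and the stated load.

The center of a district is the root of its first block. The path from a vertex $v$ to its center lies in the support of $f$, so its length is at most $D_f(v)$. The discarded vertices have population zero, and we attach them one by one as leaves. ∎

We now pay for the additional centers by closing old ones. The idea is that additional centers are needed only for population whose flow is divided among several centers, and that this population provides an exchange.

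**Theorem 1 (Relocation).** *Let $S\subseteq V$ be nonempty and let $\beta,\Gamma>0$ be given. Suppose that there is a routing to $S$ of congestion at most $\beta$ and norm at most $\Gamma$. Then one can find, in expected polynomial time, a centered forest with at most $|S|$ districts, load $O(\beta)$ and cost $O(\Gamma)$. Its centers need not belong to $S$.*

**Proof.** By Corollary 1 we have a flow $f$ to $S$ of congestion at most $\beta_1=2^q\beta$, with $\|D_f\|\le2\Gamma$. Consider the random walk that leaves each vertex along an arc chosen in proportion to its flow. Started from each $i$ with weight $w_i$, this walk reproduces $f$. For a vertex $v$ in $S$ or of positive throughput, let $h_j(v)$ be the probability that the walk from $v$ ends at $j\in S$.

*Cores.* Define the *core* of $j$ as $C_j=\{v:h_j(v)>1/2\}$. The cores are disjoint, and $j\in C_j$. The value $h_j(v)$ is an average over the out-neighbors of $v$, so every $v\in C_j\setminus\{j\}$ has an out-neighbor in $C_j$. Choosing one for each $v$ gives a tree on $C_j$ rooted at $j$. The depth $b(v)$ of $v$ in this tree, measured by length, is at most $D_f(v)$. Put $b(v)=0$ outside the cores.

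A walk that reaches $C_j$ ends at $j$ with conditional probability greater than $1/2$. Hence

$$\text{the walks that visit } C_j \text{ have total weight at most } 2\beta_1. \tag{7}$$

Let $G^*$ be obtained by contracting each core to one vertex, still denoted by $j$, which carries the population of the core. An edge $uv$ that survives gets the length $\ell(uv)+b(u)+b(v)$. By adding the trees of the cores, a centered forest of $G^*$ becomes one of $G$. The number of districts and the load stay the same, and the cost grows by at most $\|b\|\le2\Gamma$. It is therefore enough to work in $G^*$.

Stop each walk at the first core that it meets. In $G^*$, the stopped walk from $i$ has length at most $D_f(i)$. By (7), this is a routing in $G^*$ of congestion at most $2\beta_1$ and norm at most $2\Gamma$. Let $m_j\le2\beta_1$ be the weight that it brings to $j$, including the population of the core. The numbers $h_j(v)$ and $m_j$ are computed by scanning the acyclic support.

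*An exchange.* Let $M$ be the population outside the cores. For each $i$ outside the cores, take two independent walks $P,P'$ from $i$, with total weight $w_i$. Let $C_j$ be the first core met by $P$. Keep the pair if $P'$ does not end at $j$. Since $h_j(i)\le1/2$ for every $j$, the pairs kept have weight at least $M/2$.

For such a pair, follow $P$ backwards from its first vertex in $C_j$ to $i$. Then follow $P'$ until it first meets a core other than $C_j$. Delete the part of this walk before its last visit to $C_j$. The result is a walk of $G^*$ from $j$ to another center, with no center in its interior.

Its length in $G^*$ is at most $2D_f(i)$. Indeed, the part on $P'$ together with the final depth is at most $D_f(i)$. The same bound holds for the initial depth together with the part on $P$, if there is one.

By (7), these walks have congestion at most $4\beta_1$. Those starting at $j$ have weight at most $m_j\le 2\beta_1$. They form an exchange with parameters $(4\beta_1,4\Gamma,Z)$, where $Z=M/(4\beta_1)$.

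*Closing and rounding.* Let $T=\lfloor Z/17\rfloor$. If $T\geq1$, run CLOSE in $G^*$. In Lemma 2(b) we have $Y\ge Z/16$ with probability at least $1/15$. Since $|\Lambda|\le r$, inequality (6) then gives $r\ge Z/17$. We repeat the procedure until $r\ge T$, and close a set $X$ of $T$ centers by Lemma 2(a). If $T=0$, we take $X=\emptyset$.

Concatenation gives a routing in $G^*$ to $S\setminus X$ of congestion $O(\beta)$ and norm $O(\Gamma)$. Corollary 1 yields a flow $f'$ to $S\setminus X$ with $\|D_{f'}\|=O(\Gamma)$. Its congestion is at most some $\beta_2=O(\beta)$, where we may take $\beta_2\ge\beta_1$. The population of $G^*$ outside $S\setminus X$ is at most

$$M+2\beta_1T<70\,\beta_1(T+1).$$

Apply Lemma 3 to $f'$ with $H=140$. The number of districts is at most

$$|S|-T+\lfloor (T+1)/2\rfloor\le|S|,$$

and the load and the cost are as required. ∎

**Remark 2.** The centers must be allowed to move, as a standard example shows (compare Ref. [8]). Take a complete binary tree whose $p$ leaves form $S$. Give the root population 2 and every other vertex population 1. Splitting the flow evenly at each vertex gives congestion 2. Yet a district that contains the root and a leaf has population at least $2+\log_2p$.

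## 4. A RANDOMIZED POLYNOMIAL ALGORITHM

By Theorem 1, it remains to find at most $p$ centers that admit a good routing. We add centers by adaptive sampling, as in $k$-means++ [1, 3], with the dual prices $\psi_i$ in place of the distances. Sampling was combined with deletions in Ref. [17], for uncapacitated clustering. Here the deletions are chosen by CLOSE, and progress is measured by counting centers.

If at most $p$ vertices have positive population, we make each of them a center and obtain cost zero. Otherwise $\mathrm{OPT}\ge1$. Suppose for now that we know a number $\Gamma$ with $\mathrm{OPT}\le\Gamma<2\,\mathrm{OPT}$. Put

$$\kappa=\frac1{384},\qquad K=\kappa^{-q},\qquad \delta=\frac{\kappa^q}2,\qquad L=\frac3{\kappa^2}.$$

The algorithm is shown in Figure 1.

```
algorithm FIND-CENTERS
input:  An instance of CCF and an estimate Γ.
output: A set of at most p centers.
begin
  S := ∅;
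  loop
    solve (2) for S with β = B, the constant K, and all prices 2LΓ;
    if ‖ψ‖ > LΓ then                                  {addition step}
      add to S a vertex i drawn with probability w_i ψ_i^q / ‖ψ‖^q;
    else if |S| ≤ p then
      return S;
    else                                              {deletion step}
      e := |S| − p;  m_j := weight of the paths that end at j;
      run CLOSE with parameters (3KB, 3LΓ, e);
      if r ≥ e then close e centers by Lemma 2(a) and return the rest;
      draw t uniformly from {1, ..., e};
      delete from S the t-th element of Λ, if there is one;
    end if
  end loop
end
```

FIG. 1. A pseudocode of the procedure that selects the centers.

Suppose that $\|\psi\|\le L\Gamma$. Populations are integers, so $\psi_i\le L\Gamma<\theta_i$ whenever $w_i>0$, and no population is abandoned. The solution of (2) is then a routing $\mathcal R$ to $S$, of congestion at most $KB$ and norm at most $L\Gamma$. Together with Lemma 2(a), this shows the following.

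**Property 1.** *Whenever FIND-CENTERS returns a set, for any positive $\Gamma$, that set admits a routing of congestion $O(B)$ and norm $O(\Gamma)$.*

To prove that the algorithm stops, fix an optimal forest with distances $d(i)$. We consider only its districts $O$ of positive population $w(O)$. Define $\sigma_O$ by

$$w(O)\,\sigma_O^q=\sum_{i\in O}w_i\,d(i)^q .$$

Call $i\in O$ *central* if $d(i)^q\le\sigma_O^q/\delta$. The vertices of $O$ that are not central have population at most $\delta\,w(O)$.

The district $O$ is *hit* if $S$ contains one of its central vertices, and *missed* otherwise. In each hit district choose one such vertex as its *keeper*. The other members of $S$ are *spare*. Let $u$ be the number of missed districts and $s$ the number of spare centers. Since there are at most $p$ districts,

$$s-u\ge|S|-p. \tag{8}$$

**Lemma 4.** *In an addition step, the vertex drawn is central in a missed district with probability at least $127/128$.*

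**Proof.** In each district $O$, let $v_O$ be a central vertex that minimizes $\varphi^\circ$. Put $\mu_O=\min\{2L\Gamma,\varphi^\circ(v_O)\}$. Then $\mu_O=0$ if $O$ is hit, and $\mu_O\le\psi_i$ for every central $i\in O$.

Send the population of each $i\in O$ to $v_O$ along the path $P_i$ in the tree of $O$. These paths have congestion at most $B$. Their norm is at most

$$(1+\delta^{-1/q})\,\mathrm{OPT}\le 3\Gamma/\kappa=\kappa L\Gamma<\kappa\|\psi\|. \tag{9}$$

Moreover, for every $i\in O$,

$$\psi_i\le a(P_i)+\ell(P_i)+\mu_O. \tag{10}$$

By Lemma 1, the first term on the right has norm at most $K^{-1/q}\|\psi\|=\kappa\|\psi\|$.

Let $I$ be the set of vertices that are not central or that lie in a hit district. On $I$, the $q$th power of the norm of the last term in (10) is at most

$$\delta\sum_Ow(O)\mu_O^q\le\frac{\delta}{1-\delta}\,\|\psi\|^q\le\kappa^q\|\psi\|^q.$$

Hence the restriction of $\psi$ to $I$ has norm at most $3\kappa\|\psi\|=\|\psi\|/128$. The probability of drawing a vertex of $I$ is at most $128^{-q}$. ∎

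**Lemma 5.** *In a deletion step, the algorithm stops or deletes a spare center with probability at least $1/16$.*

**Proof.** We construct an exchange in which $z_j=0$ for every keeper. Let $j$ be spare. Reverse each path of $\mathcal R$ that ends at $j$, and suppose that the reversed path arrives at $i\in O$. Continue as follows.

- If $O$ is hit, go along the tree of $O$ to its keeper.
- If $O$ is missed, go along the tree of $O$ to a vertex $i'$ chosen in proportion to population. Then follow a path of $\mathcal R$ from $i'$, chosen in proportion to weight.

The first parts of these walks form a subsystem of $\mathcal R$, reversed. The third parts also form a subsystem of $\mathcal R$. The middle parts have congestion at most $B$ and, as in (9), norm at most $(1+\delta^{-1/q})\mathrm{OPT}\le L\Gamma$. So the whole system has congestion at most $3KB$ and norm at most $3L\Gamma$.

Discard the walks that end at the center where they started. Let $m_{jO}$ be the weight that $\mathcal R$ sends from $O$ to $j$. If $m_j>0$, the fraction of $m_j$ that is discarded is

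$$1-z_j=\sum_{O\text{ missed}}\frac{m_{jO}}{m_j}\cdot\frac{m_{jO}}{w(O)}\le\sum_{O\text{ missed}}\frac{m_{jO}}{w(O)}.$$

If $m_j=0$, put $z_j=1$. Summing over the spare centers and using (8), we get $\sum_jz_j\ge s-u\ge e$. This is an exchange with parameters $(3KB,3L\Gamma,e)$.

Let $Y\le e$ be the random variable of Lemma 2(b). If $r\ge e$, the algorithm stops. Otherwise $|\Lambda|<e$, and by (6) the set $\Lambda$ contains at least $Y-e/16$ spare centers. In both cases the conditional probability of success is at least $Y/e-1/16$. Its expectation is at least $1/16$. ∎

### 4.1. Complexity Analysis

Consider the potential

$$\Psi=s+\frac u{32},$$

and set $\Psi=0$ once the algorithm has stopped. Initially $\Psi\le p/32$.

In an addition step, $\Psi$ falls by $1/32$ with probability at least $127/128$, and otherwise rises by at most 1. Its expected change is at most $-95/4096<-1/64$.

In a deletion step we have $\Psi\ge1$ by (8). So $\Psi$ falls by at least 1 with probability at least $1/16$. Otherwise at most one keeper is deleted, and $\Psi$ rises by at most $1/32$. Its expected change is at most $-1/32$.

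Since $\Psi\ge0$, the expected number of addition and deletion steps is at most $2p$. By Markov's inequality, the algorithm needs at most $4p$ such steps with probability at least $1/2$. Each step solves at most two minimum cost flow problems, apart from the final application of Lemma 2(a).

**Theorem 2.** *For every fixed positive integer $q$ there are a constant $C$ and a randomized algorithm, of expected polynomial running time, with the following property. On every feasible instance of CCF it returns, with probability at least $1-2^{-n}$, a centered forest with exactly $p$ districts, load at most $CB$, and cost at most $C\cdot\mathrm{OPT}$.*

**Proof.** Try as $\Gamma$ every power of two from 1 up to twice the product of the total population and the total edge length. For each value, run FIND-CENTERS $n$ times, and interrupt any run that needs more than $4p$ addition and deletion steps.

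Apply Theorem 1 to every set returned. By Property 1, each resulting forest has at most $p$ districts, load $O(B)$ and cost $O(\Gamma)$. For the value with $\mathrm{OPT}\le\Gamma<2\,\mathrm{OPT}$, some run succeeds with probability at least $1-2^{-n}$. Keep the cheapest forest found, and split its districts until there are exactly $p$. ∎

## 5. FURTHER COMPLEXITY RESULTS

The model of Ref. [2] differs from CCF in having prescribed centers and *flat* costs, which depend only on the unit and its center. In this section we examine these two features separately.

Define the *flat cost* of a centered forest by replacing $d_F(i)$ in (1) with the distance in $G$ from $i$ to its center. It never exceeds the cost. The two agree whenever each vertex reaches its center by a shortest path of $G$. This holds on trees, and under the tree-based contiguity constraints of Ref. [19]. Hence the flat cost of the forest in Theorem 2 is at most $C$ times that of every such solution of load at most $B$. Part (b) below shows that this comparison cannot be extended to all connected partitions.

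**Theorem 3.** *Let $q$ be a fixed positive integer.*

*(a) Let a set $S$ of $p$ centers be prescribed, and suppose that some centered forest with these centers has load at most $B$ and cost $\Gamma$. For every $\varepsilon>0$, one can find in polynomial time a centered forest with centers $S$, cost at most $(1+\varepsilon)\Gamma$, and load at most $(1+1/\varepsilon)^q(1+\ln p)B$.*

*(b) Let $\alpha,\gamma\ge1$ be constants. On feasible instances of CCF, it is NP-hard to find a centered forest with at most $p$ districts and load at most $\alpha B$ whose flat cost is at most $\gamma$ times the least flat cost of a feasible forest.*

**Proof.** (a). Corollary 1 with $K=(1+1/\varepsilon)^q$ gives a flow $f$ to $S$ of congestion at most $KB$, with $\|D_f\|\le(1+\varepsilon)\Gamma$. We use the following theorem of Ref. [8]: if a digraph has a flow to $p$ sinks of congestion $\beta$, then one can find in polynomial time a flow of congestion at most $(1+\ln p)\beta$ in which each vertex uses at most one outgoing arc.

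Apply it to the support of $f$. The arcs used form a forest in which the path from $i$ has length at most $D_f(i)$. The remaining vertices have population zero and are attached as leaves.

(b). Reduction from 2-DISJOINT CONNECTED SUBGRAPHS, which is NP-complete [14]. We are given a connected graph $J$ and disjoint nonempty sets of terminals $Z_1,Z_2$. The question is whether $J$ has two disjoint connected subgraphs that contain $Z_1$ and $Z_2$, respectively.

Put $B=|Z_1||Z_2|$. Choose integers $k>6\alpha B$ and $N>8\gamma kB$, and let $p=2k$. Take $k$ disjoint copies of $J$, with all edges of length $N$. Add two hubs. Join the first to every copy of each vertex of $Z_1$, and the second to every copy of each vertex of $Z_2$, by edges of length 1. Terminals of the first kind have population $|Z_2|$, and those of the second kind have population $|Z_1|$. All other populations are zero.

Suppose that the answer is yes. Then each copy splits into two districts of population $B$, centered at terminals. Attach each hub to an adjacent district. Every terminal is within distance 2 of its center in $G$, so the flat cost is at most $4kB$.

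Suppose that the answer is no, and consider a forest of load at most $\alpha B$ and flat cost at most $4\gamma kB$. Terminals of different kinds are at distance at least $N$. A district containing both kinds would therefore give flat cost at least $N/2>4\gamma kB$, so there is no such district.

The districts that contain hubs hold at most $2\alpha B$ terminals. Hence at least $k-2\alpha B$ copies have no terminal in these districts. Every district that meets such a copy lies inside it. Since the answer is no, each such copy contains at least three districts. The forest thus has at least $3(k-2\alpha B)>p$ districts.

The output of an algorithm as in (b) would therefore decide the question. ∎

## REFERENCES

[1] A. Aggarwal, A. Deshpande, and R. Kannan, Adaptive sampling for $k$-means clustering, Proc APPROX (2009), 15–28.

[2] N. Apollonio, I. Lari, F. Ricca, B. Simeone, and J. Puerto, Polynomial algorithms for partitioning a tree into single-center subtrees to minimize flat service costs, Networks 51 (2008), 78–89.

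[3] D. Arthur and S. Vassilvitskii, $k$-means++: The advantages of careful seeding, Proc SODA (2007), 1027–1035.

[4] A. Brieden, P. Gritzmann, and F. Klemm, Constrained clustering via diagrams: A unified theory and its applications to electoral district design, arXiv:1703.02867, 2017.

[5] J. Byrka, K. Fleszar, B. Rybicki, and J. Spoerhase, Bi-factor approximation algorithms for hard capacitated $k$-median problems, Proc SODA (2015), 722–736.

[6] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, Balanced crown decomposition for connectivity constraints, Proc ESA (2021).

[7] K. Chatterjee, R. Rezvan, and A. Vakilian, A configuration-LP framework for connected $k$-median clustering, arXiv:2608.28081, 2026.

[8] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, (Almost) tight bounds and existence theorems for single-commodity confluent flows, J ACM 54 (2007), Article 16.

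[9] V. Cohen-Addad, P.N. Klein, and D. Marx, On the computational tractability of a geographic clustering problem arising in redistricting, arXiv:2009.00188, 2020.

[10] G. Demirci and S. Li, Constant approximation for capacitated $k$-median with $(1+\epsilon)$-capacity violation, Proc ICALP (2016).

[11] M.E. Dyer and A.M. Frieze, On the complexity of partitioning graphs into connected subgraphs, Discrete Appl Math 10 (1985), 139–153.

[12] J. Eube, K. Luo, D. Reineccius, H. Röglin, and M. Schmidt, Connected $k$-median with disjoint and non-disjoint clusters, Proc ESA (2025).

[13] S.W. Hess, J.B. Weaver, H.J. Siegfeldt, J.N. Whelan, and P.A. Zitlau, Nonpartisan political redistricting by computer, Oper Res 13 (1965), 998–1006.

[14] P. van 't Hof, D. Paulusma, and G.J. Woeginger, Partitioning graphs into connected parts, Theoret Comput Sci 410 (2009), 4834–4843.

[15] I. Jolly and A. Buchanan, A guide to inexact contiguity constraints, Optimization Online, 2026.

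[16] S.G. Kolliopoulos and C. Stein, Approximation algorithms for single-source unsplittable flow, SIAM J Comput 31 (2002), 919–946.

[17] S. Lattanzi and C. Sohler, A better $k$-means++ algorithm via local search, Proc ICML (2019), 3662–3671.

[18] H. Validi, A. Buchanan, and E. Lykhovyd, Imposing contiguity constraints in political districting models, Oper Res 70 (2022), 867–892.

[19] A.A. Zoltners and P. Sinha, Sales territory alignment: A review and model, Manag Sci 29 (1983), 1237–1256.
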